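\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bal}{\bm{\alpha}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Anderson acceleration for the iteratively reweighted $\ell_1$ algorithm\\ without strict complementarity}
\author{Claude}
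\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local convergence theorem of Li for the Anderson accelerated iteratively reweighted $\ell_1$ (IRL1) algorithm assumes strict complementarity and bounded mixing weights, and its convergence factor is no smaller than that of IRL1. We remove both assumptions and lower the factor. The method we analyze is restarted, keeps its sign pattern fixed between restarts, and ties the smoothing parameter to the residual. It needs neither a regularized least-squares problem nor an acceptance test, and it does not have to identify the support. If $\nu$ is the ratio of the local curvature to the step parameter, its R-linear factor is below $1-\nu$ for every depth $m\ge1$. Asymptotically, each digit costs $O(\ln(e/\nu)/(m\nu)+1/\sqrt{\nu})$ gradients, and convergence is superlinear once $m$ reaches the size of the extended support. The key step is a bound on the Euclidean error, rather than the residual, of minimal residual polynomials, which makes the distance to the solution a Lyapunov function for all sign patterns at once. A guarded version converges globally and has the same local rates. An example shows that strict complementarity cannot be dropped for the original algorithm.
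\end{abstract}

\section{Introduction}

This paper is concerned with sparse optimization problems of the form
\begin{equation}\label{P}\tag{P}
\min_{\bx\in\R^n}\ F(\bx):=f(\bx)+\lambda\sum_{i=1}^n\phi(|x_i|),
\end{equation}
where $f$ has a Lipschitz gradient, $\lambda>0$, and $\phi$ is concave and increasing. Table~\ref{tab} lists the usual penalties.

\begin{table}[h]
\centering
\caption{Common penalties and their slopes at the origin ($p>0$, and $p<1$ for LPN)}\label{tab}
\medskip
\begin{tabular}{@{}lccccc@{}}
\toprule
 & EXP & LPN & LOG & FRA & TAN\\
\midrule
$\phi(t)$ & $1-e^{-pt}$ & $t^p$ & $\ln(1+pt)$ & $t/(t+p)$ & $\arctan(pt)$\\
$\phi'(0)$ & $p$ & $+\infty$ & $p$ & $1/p$ & $p$\\
\bottomrule
\end{tabular}
\end{table}

The iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{CWB,Lu} replaces the penalty by a weighted $\ell_1$ norm at each step. Its versions with Nesterov extrapolation are analyzed in \cite{YP,WZW}. Li \cite{Li} combined it instead with Anderson acceleration \cite{And} and called the result AAIRL1. Following Toth and Kelley \cite{TK}, Theorem~1 of \cite{Li} states that AAIRL1 converges locally and R-linearly to a stationary point $\bx^*$. It has three main hypotheses: the reduced Hessian is positive definite, $\bx^*$ is non-degenerate (strictly complementary), and the Anderson weights stay bounded. The factor is any number above the contraction constant of the IRL1 map, so it also exceeds the decay factor $\mu$ of the smoothing parameter.

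The bound on the weights cannot be checked before the algorithm is run. Non-degeneracy is automatic only when $\phi'(0)=+\infty$. For the other penalties it fails at every $\lambda$ where a coordinate enters or leaves the support along a continuous path of solutions. At such a point the IRL1 map is in general not differentiable, and residuals in the Anderson memory may come from different smooth pieces.

Most local results avoid this situation. Mai and Johansson \cite{MJ} treat the proximal gradient method under a non-degeneracy condition. Li, Bai, Wang and Wang \cite{LBWW} extend the theorem of \cite{Li} to algorithms that identify an active manifold, again with bounded weights. Garner, Lerman and Zhang \cite{GLZ} and Lerman and Zhang \cite{LZ} obtain factors below the contraction constant. In the nonlinear case they require a derivative at the fixed point and a cap on the weights. Restarted and adaptive-depth variants are analyzed for smooth maps in \cite{CDLS,WBLY,OLM}.

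Less is known when there is no derivative. Bian, Chen and Kelley \cite{BCK} allow a nonsmooth term with a small Lipschitz constant. Bian and Chen \cite{BC}, whose aim is closest to ours, smooth a composite max map and recover a linear rate of Toth--Kelley type. Quartz, Liu and De~Sterck \cite{QLD} show that depth one converges for every contraction with constant below $(3+2\sqrt5)/11$, and that no positive constant guarantees global convergence at larger depths. Acceptance tests restore convergence \cite{OTMD,BL} by falling back on the underlying iteration. We know of no earlier result that gives a factor below the contraction constant, for every depth and without such a test, at a degenerate solution of \eqref{P}.

\subsection{Main contributions}

Let $L$ be the step parameter and let $\kappa$ bound from below the Hessian on the extended support $\cS$ defined in \eqref{S}. Put $\nu=\kappa/L$ and $\gamma=1-\nu$. Our results are the following.

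\begin{enumerate}[1)]
\item We prove local convergence of a restarted AAIRL1 algorithm with no non-degeneracy condition and no assumption on the weights (Theorem~\ref{T1}). Its factor is below $\gamma$ for every depth $m\geq1$, does not involve $\mu$, and is bounded by a quantity that tends to at most $(1-\sqrt\nu)/(1+\sqrt\nu)$ as $m$ grows. For starting points supported on $\cS$, the constant $(1+\gamma)/(1-\gamma)$ in the error estimate of \cite{Li} is replaced by $1$. For $m\ge|\cS|$ the convergence is superlinear.

\item We bound the Euclidean error of minimal residual polynomials (Lemma~\ref{L2}). The exponent in this bound has order $\nu\,(m+m^2/\ln(1/\nu))$ for $m\le\nu^{-1/2}$ and small $\nu$. Proposition~\ref{P2} shows that this order is exact for $m\le\nu^{-1/16}$.

\item We give a guarded version whose cluster points are stationary from any starting point. If one of them satisfies our second-order condition, the guard rejects only finitely many steps and the local rates apply (Theorem~\ref{T2}).
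\end{enumerate}

These results concern a modification of AAIRL1. Proposition~\ref{P1} shows that deleting non-degeneracy from \cite[Theorem~1]{Li}, with no other change, gives a false statement.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $t_+=\max\{t,0\}$, and $T_m$ for the Chebyshev polynomial of degree $m$. Index sets used as subscripts select subvectors and submatrices. For $\sigma\in\{0,\pm1\}^n$, let $V_\sigma=\{\by: y_i=0\text{ whenever }\sigma_i=0\}$. The next assumption is in force throughout.

\begin{Assumption}\label{A1}
\begin{enumerate}[(i)]
\item $\nabla f$ is $L_f$-Lipschitz, and the step parameter satisfies $L\ge L_f>0$.
\item $\phi$ is continuous, concave and strictly increasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and $\phi(0)=0$. We put $\phi'(0):=\lim_{t\downarrow0}\phi'(t)\in(0,+\infty]$.
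\end{enumerate}
\end{Assumption}

A point $\bx^*$ is \emph{stationary} if $\nabla_if(\bx^*)=-\lambda\sign(x_i^*)\phi'(|x_i^*|)$ for $x_i^*\ne0$ and $|\nabla_if(\bx^*)|\le\lambda\phi'(0)$ for $x_i^*=0$. Its support and its extended support are
\begin{equation}\label{S}
\cI=\{i:x_i^*\neq0\}\ \subseteq\ \cS=\{i:|\nabla_if(\bx^*)|=\lambda\phi'(|x_i^*|)\}.
\end{equation}
The non-degeneracy condition of \cite{Li} says that $\cS=\cI$.

\medskip\noindent\textbf{The IRL1 map.}
For $\beps\in\R^n_+$ let $F(\bx,\beps)=f(\bx)+\lambda\sum_i\phi(|x_i|+\epsilon_i)$. One IRL1 step is the soft-thresholding map
\begin{equation}\label{H}
[H(\bx,\beps)]_i=\sign(u_i)\Big(|u_i|-\frac{\lambda}{L}\phi'(|x_i|+\epsilon_i)\Big)_+,\qquad \bm u=\bx-\frac1L\nabla f(\bx),
\end{equation}
which is denoted $H_{\bx}$ in \cite{Li}. An infinite threshold gives the value $0$. The map $H$ is continuous on $\R^n\times\R^n_+$, and $\bx$ is stationary exactly when
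\[
\chi(\bx):=\|H(\bx,\bm0)-\bx\|=0 .
\]
For $\beps\in\R^n_{++}$, the point $H(\bx,\beps)$ minimizes an $L$-strongly convex majorant of $F(\cdot,\beps)$ that is exact at $\bx$. Hence
\begin{equation}\label{descent}
F(H(\bx,\beps),\beps)\le F(\bx,\beps)-\frac L2\|H(\bx,\beps)-\bx\|^2 .
\end{equation}

\medskip\noindent\textbf{Anderson acceleration.}
Given points $\by^l$ with fixed-point residuals $\br^l$, an Anderson step chooses weights that minimize $\|\sum_l\alpha_l\br^l\|$ subject to $\sum_l\alpha_l=1$, and returns $\sum_l\alpha_l(\by^l+\br^l)$. The mixed residual $\bar\br=\sum_l\alpha_l\br^l$ is the projection of the origin onto the affine hull of the residuals, so
\begin{equation}\label{proj}
\langle\br^l,\bar\br\rangle=\|\bar\br\|^2\quad\text{for every }l .
\end{equation}
AAIRL1 applies this step to its last $m+1$ iterates, with $\br^k=H(\bx^k,\beps^k)-\bx^k$ and $\beps^k=\mu^k\beps^0$.

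\section{Restarted Anderson accelerated IRL1}

Near a degenerate solution, $H(\cdot,\bm 0)$ consists of several smooth pieces, and $\bx^*$ is a fixed point of each of them. The same observation underlies Newton's method for piecewise smooth equations \cite{KS}. It suggests that one need not locate the true support, as an identification function would \cite{FFK}, provided that the residuals being mixed all come from one piece.

We therefore let an IRL1 step select a sign pattern $\sigma$, and keep that pattern until the next restart. Orthant-wise quasi-Newton and subspace Newton methods also work with a fixed pattern \cite{AG,WYZ}. For $\by\in V_\sigma$ and $\beps\in\R^n_{++}$, define $H_\sigma(\by,\beps)\in V_\sigma$ by
\[
[H_\sigma(\by,\beps)]_i=y_i-\frac1L\big(\nabla_if(\by)+\lambda\sigma_i\,\omega(\sigma_iy_i,\epsilon_i)\big)\qquad(\sigma_i\ne0),
\]
where
\[
\omega(t,\epsilon)=\begin{cases}\phi'(t+\epsilon),&t\ge0,\\ 2\phi'(\epsilon)-\phi'(\epsilon-t),&t<0.\end{cases}
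\]
Thus $\omega$ is the IRL1 weight, continued across zero by reflection. If $\sign(\by)=\sign(H(\by,\beps))=\sigma$, then $H_\sigma(\by,\beps)=H(\by,\beps)$.

\begin{algorithm}[ht]
\caption{Restarted AAIRL1}\label{alg1}
\begin{algorithmic}[1]
\Require $\bx^0\in\R^n$, $\beps^0\in\R^n_{++}$, $\mu\in(0,1)$, $m\ge1$. Set $\bz=\bx^0$ and $\beps=\beps^0$.
\While{$\chi(\bz)>0$}
\State $\epsilon_i\gets\min\{\mu\epsilon_i,\chi(\bz)^2\}$ for all $i$ \label{first}
\State $\by^0=H(\bz,\beps)$ and $\sigma=\sign(\by^0)$
\For{$j=0,\dots,m$}
\State $\br^j=H_\sigma(\by^j,\beps)-\by^j$
\State Choose $\bal^j\in\argmin\big\{\|\sum_{l=0}^j\alpha_l\br^l\|:\sum_{l=0}^j\alpha_l=1\big\}$
\State $\bar\br^j=\sum_{l=0}^j\alpha^j_l\br^l$ and $\by^{j+1}=\sum_{l=0}^j\alpha_l^j(\by^l+\br^l)$
\State Leave the inner loop if $\|\bar\br^j\|\le\chi(\bz)^{3/2}$ \label{exit}
\EndFor \label{last}
\State $\bz\gets$ the last point $\by^{j+1}$ computed
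\EndWhile
\end{algorithmic}
\end{algorithm}

One pass through the outer loop is a \emph{cycle}. We list all the points $\by^j$ of all cycles, in the order in which they are computed, as $\bx^1,\bx^2,\dots$. Each costs one gradient, so $k$ counts gradient evaluations and a full cycle costs $m+2$ of them. If the algorithm stops, the sequence is continued as a constant.

We shall also consider \emph{interrupted} cycles, in which the inner loop is abandoned at some $\by^j$ and the next cycle starts there. A natural rule is to interrupt as soon as $\sign(\by^j)$ or $\sign(H(\by^j,\beps))$ differs from $\sigma$. With this rule only the IRL1 map $H$ itself is ever used.

\subsection{Local property of $H$}

\begin{Assumption}\label{A2}
The point $\bx^*$ is stationary, and the following statements hold.
\begin{enumerate}[(i)]
\item $\nabla^2f$ exists and is Lipschitz near $\bx^*$. For $i\in\cS$, $\phi''$ exists and is Lipschitz on a neighborhood of $|x_i^*|$ in $[0,\infty)$.
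\item $B:=[\nabla^2f(\bx^*)]_{\cS\cS}+\lambda\diag\big(\phi''(|x_i^*|)\big)_{i\in\cS}\succeq\kappa I$ for some $\kappa\in(0,L)$.
\end{enumerate}
\end{Assumption}

Part (ii) is the strong second-order sufficient condition. When $\cS=\cI$ it is the reduced Hessian condition of \cite{Li}, and part (i) corresponds to the Lipschitz Jacobian used in the proof there. We put
\[
\nu=\frac\kappa L,\qquad\gamma=1-\nu,\qquad |\be|_*=\|\be_{\cS}\|+\gamma^{-1}\|\be_{\cS^c}\| .
\]
For $i\in\cS$ let $s_i=-\sign(\nabla_if(\bx^*))\in\{\pm1\}$. We call $\sigma$ \emph{admissible} if $\sigma_i=s_i$ on $\cI$, $\sigma_i\in\{0,s_i\}$ on $\cS\setminus\cI$, and $\sigma_i=0$ outside $\cS$. In that case $\bx^*\in V_\sigma$, and $A_\sigma$ denotes the principal submatrix of $B/L$ that acts on $V_\sigma$.

\begin{Lemma}\label{L1}
Let Assumptions~\ref{A1} and \ref{A2} hold. There is a constant $C$ such that the following statements hold whenever $\be=\bx-\bx^*$ and $\beps\in\R^n_+$ are small enough.
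\begin{enumerate}[\rm(i)]
\item $\sign(H(\bx,\beps))$ is admissible.
\item $\|H(\bx,\beps)-\bx^*\|\le\gamma|\be|_*+C(\|\be\|^2+\|\beps\|)$.
\item If $\sigma$ is admissible, the spectrum of $A_\sigma$ lies in $[\nu,1]$. For $\bx\in V_\sigma$ and $\beps\in\R^n_{++}$,
\[
\|H_\sigma(\bx,\beps)-\bx+A_\sigma\be\|\le C(\|\be\|^2+\|\beps\|).
\]
\item $C^{-1}\|\be\|\le\chi(\bx)\le C\|\be\|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) At $(\bx^*,\bm0)$, the number $|u_i|$ in \eqref{H} is strictly below the threshold for $i\notin\cS$ and strictly above it for $i\in\cI$. Moreover $\sign(u_i)=s_i$ for all $i\in\cS$. These three facts persist nearby.

(ii) Let $G=I-\nabla^2f(\bx^*)/L\succeq0$, let $c_i=-\lambda\phi''(|x_i^*|)/L\ge0$ for $i\in\cS$, and put $\eta=\|\be\|^2+\|\beps\|$. Taylor expansion of \eqref{H} gives
\[
[H(\bx,\beps)]_i-x_i^*=
\begin{cases}
(G\be)_i+c_ie_i+O(\eta),&i\in\cI,\\
s_i\big(s_i(G\be)_i+c_i|e_i|\big)_++O(\eta),&i\in\cS\setminus\cI .
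\end{cases}
\]
Hence there are signs $\tau_i\in\{\pm1\}$ such that
\[
\|H(\bx,\beps)-\bx^*\|\le\big\|\big(G_{\cS\cS}+\diag(\tau_ic_i)\big)\be_{\cS}\big\|+\|G_{\cS\cS^c}\be_{\cS^c}\|+O(\eta).
\]
The matrix $K:=G_{\cS\cS}+\diag(c_i)=I-B/L$ satisfies $0\preceq K\preceq\gamma I$. Since $G_{\cS\cS}\succeq0$, we have $-K\preceq G_{\cS\cS}+\diag(\tau_ic_i)\preceq K$, so the middle matrix has norm at most $\gamma$. Also $\|G_{\cS\cS^c}\|\le L_f/L\le1$. This proves (ii).

(iii) The bounds on $K$ give $\nu I\preceq B/L\preceq I$, and principal submatrices inherit these bounds. For $i\in\cS$ and $t$ near $|x_i^*|$,
\[
\omega(t,\epsilon)=\phi'(|x_i^*|)+\phi''(|x_i^*|)(t-|x_i^*|)+O\big((t-|x_i^*|)^2+\epsilon\big).
\]
When $x_i^*=0$, the reflection makes this valid for both signs of $t$. Now use $\nabla_if(\bx^*)+\lambda s_i\phi'(|x_i^*|)=0$ and expand $\nabla f$.

(iv) The upper bound follows from (ii). By (i), $\|\be_{\cS^c}\|\le\chi(\bx)$. Then (ii) gives $\|\be\|\le\chi(\bx)+\gamma\|\be\|+\chi(\bx)+C\|\be\|^2$, which implies the lower bound.
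\end{proof}

\subsection{Local convergence guarantees}

On the piece $\sigma$, Anderson acceleration reduces $\|A_\sigma\be\|$. This norm depends on $\sigma$. Passing from one piece to another can cost a factor as large as $1/\nu$, which outweighs the gain of a short cycle. We need an estimate in a norm that does not depend on the piece, and the next lemma provides one. For $j\ge1$ let
\begin{equation}\label{q}
q_j=\min\left\{\frac{\gamma^j}{\sqrt{1+\nu^4}},\ \ \exp\Big(-\frac{\nu j^2}{2(\Lambda+j\sqrt\nu)}\Big),\ \ \frac2\nu\Big(\frac{1-\sqrt\nu}{1+\sqrt\nu}\Big)^{j}\right\},
\qquad\Lambda=1+3\ln\frac1\nu .
\end{equation}
It is classical that the Euclidean error of the conjugate gradient and minimal residual methods decreases on positive definite systems \cite{HS,FS}. We need a quantitative form of this fact. The device of dividing out the smallest zero comes from the analysis of ill-posed problems by Nemirovskii \cite{Nem}; see also \cite{Han}.

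\begin{Lemma}\label{L2}
Let $A$ be symmetric with spectrum in $[\nu,1]$, let $\be$ be a vector, and let $j\ge1$. The minimum of $\|Ap(A)\be\|$ over polynomials with $\deg p\le j$ and $p(0)=1$ is attained by a polynomial $p_j$ whose zeros all lie in $[\nu,1]$, and
\[
\|p_j(A)\be\|\le\|(I-A)^j\be\|,\qquad\|p_j(A)\be\|\le q_j\|\be\| .
\]
\end{Lemma}

\begin{proof}
If $\be$ is a sum of at most $j$ eigenvectors, take the polynomial whose zeros are the corresponding eigenvalues. Then $p_j(A)\be=\bm0$. Otherwise normalize $\|\be\|=1$ and write $\langle g\rangle=\be^Tg(A)\be$. This is the mean of $g(t)$ under a probability measure on $[\nu,1]$ with more than $j$ atoms. The orthogonal polynomials $p_0,\dots,p_j$ of the inner product $(g,h)\mapsto\langle t^3gh\rangle$ have all their zeros in $[\nu,1]$, and we normalize them by $p_i(0)=1$. The relations
\begin{equation}\label{orth}
\langle t^3p_i\,g\rangle=0\qquad(\deg g<i)
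\end{equation}
are the normal equations of the minimization problem of degree $i$, so $p_i$ solves it. Put $E=\|p_j(A)\be\|>0$.

\emph{Step 1: comparison with the unaccelerated iteration.}
Let $\theta=\theta_1\le\dots\le\theta_j$ be the zeros of $p_j$. Write $u=t/\theta$ and $p_j=(1-u)g$. By \eqref{orth}, $\langle u^3(1-u)g^2\rangle=0$, and therefore
\[
E^2=\big\langle g^2(1-u)\big[1-u+(1-\theta)u^3\big]\big\rangle .
\]
We have $(1-u)u^3\le(1-u)u$ for all $u\ge0$, and $1-u+(1-\theta)u=1-t$. Hence
\[
E^2\le\big\langle (1-t)(1-t/\theta)\,g^2\big\rangle .
\]
The integrand is nonpositive on $[\theta,1]$. On $[\nu,\theta]$ we have $0\le1-t/\theta_i\le1-t$ for every $i$, so the integrand there is at most $(1-t)^{2j}$. It is also at most $p_j(t)\le p_j(\nu)$. Consequently
\begin{equation}\label{two}
E\le\|(I-A)^j\be\|\qquad\text{and}\qquad E^2\le p_j(\nu)\le \exp(-\nu D),
\end{equation}
where $D:=\sum_i1/\theta_i=-p_j'(0)$.

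\emph{Step 2: the first and third terms of \eqref{q}.}
Let $b=\|(A-\nu I)\be\|$. Since $(1-t)^2+(t-\nu)^2\le\gamma^2$ on $[\nu,1]$, the first part of \eqref{two} gives $E^2\le\gamma^{2j-2}(\gamma^2-b^2)$. Comparing $p_j$ with $(1-t)^{j-1}(1-t/\nu)$ gives $\nu E\le\|Ap_j(A)\be\|\le\gamma^{j-1}b/\nu$. Together these yield $(1+\nu^4)E^2\le\gamma^{2j}$. Comparing $p_j$ with the shifted Chebyshev polynomial gives the standard estimate
\begin{equation}\label{cheb}
\|Ap_j(A)\be\|\le\frac{\|A\be\|}{T_j\big(\frac{1+\nu}{1-\nu}\big)}\le2\Big(\frac{1-\sqrt\nu}{1+\sqrt\nu}\Big)^j\|A\be\|,
\end{equation}
and the third term follows.

\emph{Step 3: the second term of \eqref{q}.}
Put $R_i=\langle t^2p_i^2\rangle$ and $h_i=\langle t^3p_i^2\rangle>0$. Comparing $p_{i+1}$ with $(1-t)p_i$, and using $(1-t)^2\le1-t$, we obtain
\begin{equation}\label{drop}
h_i\le R_i-R_{i+1}\qquad(i<j).
\end{equation}
By \eqref{orth}, $\langle t^2p_iP\rangle=R_i$ whenever $\deg P\le i$ and $P(0)=1$. Thus $\langle t^2(1-p_j)p_i\rangle=R_i-R_j=:\delta_i$ for $i\le j$, and the orthogonal expansion of $(1-p_j)/t$ is
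\[
\frac{1-p_j(t)}{t}=\sum_{i=0}^{j-1}\frac{\delta_i}{h_i}\,p_i(t).
\]
Let $\xi_i=\ln(\delta_i/\delta_{i+1})>0$ for $i\le j-2$, and let $\xi_{j-1}=1$. We set $t=0$ and use in turn \eqref{drop}, the facts $1-e^{-\xi}\le\xi$ and $\delta_j=0$, and the Cauchy--Schwarz inequality:
\[
D=\sum_{i=0}^{j-1}\frac{\delta_i}{h_i}\ge\sum_{i=0}^{j-1}\frac{\delta_i}{\delta_i-\delta_{i+1}}\ge\sum_{i=0}^{j-1}\frac1{\xi_i}\ge\frac{j^2}{1+\ln(\delta_0/\delta_{j-1})}.
\]
Here $\delta_0\le1$ and $\delta_{j-1}\ge h_{j-1}\ge\nu R_{j-1}\ge\nu R_j\ge\nu^3E^2$. With $X=-\ln E^2$ it follows that $D\ge j^2/(\Lambda+X)$, and \eqref{two} gives $X\ge\nu j^2/(\Lambda+X)$. If $X\le j\sqrt\nu$, this implies $X\ge\nu j^2/(\Lambda+j\sqrt\nu)$. If $X>j\sqrt\nu$, the same inequality is immediate.
\end{proof}

For affine maps, Anderson acceleration with full memory is a minimal residual method followed by one fixed-point step \cite{WN}. The next lemma shows that a cycle inherits this description up to a higher-order error. Line~\ref{exit} ends the cycle before the nonlinear terms can affect the least-squares problem, and this is what bounds the weights.

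\begin{Lemma}\label{L3}
Let Assumptions~\ref{A1} and \ref{A2} hold, and consider a cycle that starts at $\bz$ with $d=\|\bz-\bx^*\|>0$ small enough. Put $\be^j=\by^j-\bx^*$ and $A=A_\sigma$. Let $p_j$ be the polynomial of Lemma~\ref{L2} for $A$ and $\be^0$, with $p_0=1$. For every $j$ reached by the inner loop, the following statements hold with constants independent of $\bz$ and $\beps$.
\begin{enumerate}[\rm(i)]
\item $\bal^j$ is unique, and $\sum_l|\alpha^j_l|\le2(5/\nu)^j$.
\item $\|\bar\br^j\|\le\|Ap_j(A)\be^0\|+O(d^2)$ and $\be^{j+1}=(I-A)p_j(A)\be^0+O(d^{3/2})$.
\item If the condition in line~\ref{exit} holds at step $j$, then $\be^{j+1}=O(d^{3/2})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By line~\ref{first} and Lemma~\ref{L1}, $\chi(\bz)$ has exact order $d$, $\|\beps\|=O(d^2)$, $\be^0=O(d)$, and $\sigma$ is admissible. All points of the cycle lie in $V_\sigma$. Write $\bar\be^l=\sum_i\alpha_i^l\be^i$.

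(i) We use induction on $j$, the case $j=0$ being trivial. Suppose that the claim holds for $\bal^0,\dots,\bal^{j-1}$ and that step $j$ is reached. Successive applications of Lemma~\ref{L1}(iii) give $\be^l=O(d)$ and $\br^l=-A\be^l+O(d^2)$ for $l\le j$. For $l<j$ it follows that
\begin{equation}\label{lin}
\bar\br^l=-A\bar\be^l+O(d^2),\qquad\be^{l+1}=(I-A)\bar\be^l+O(d^2),
\end{equation}
and hence $\br^{l+1}=(I-A)\bar\br^l+O(d^2)$. The loop was not left at step $l$, so $\|\bar\br^l\|>\chi(\bz)^{3/2}$. For small $d$ we conclude that
\begin{equation}\label{contr}
\|\br^{l+1}\|\le(1-\nu/2)\|\bar\br^l\|\qquad(l<j).
\end{equation}
For $1\le i\le j$ consider the affine function
\[
\psi_i(\bm v)=1-\frac{\langle\bm v,\bar\br^{i-1}\rangle}{\|\bar\br^{i-1}\|^2}.
\]
It vanishes at $\br^0,\dots,\br^{i-1}$ by \eqref{proj}. The norms $\|\bar\br^l\|$ are nonincreasing and $\|\bar\br^j\|\le\|\br^j\|$. So \eqref{contr} shows that $\psi_i$ takes values in $[\nu/2,2]$ at $\br^i,\dots,\br^j$ and at $\bar\br^j$. The equations
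\[
\sum_{l=i}^j\alpha_l^j\,\psi_i(\br^l)=\psi_i(\bar\br^j),\qquad i=1,\dots,j,
\]
form a nonsingular triangular system. Since $\bar\br^j$ is unique, so is $\bal^j$. Moreover
\begin{equation}\label{lead}
\alpha_j^j\ge\frac\nu4,\qquad|\alpha_i^j|\le\frac4\nu\Big(1+\sum_{l>i}|\alpha_l^j|\Big)\quad(1\le i\le j).
\end{equation}
Therefore $1+\sum_{l\ge1}|\alpha_l^j|\le(1+4/\nu)^j\le(5/\nu)^j$. The left side also bounds $|\alpha_0^j|$, which proves (i). In particular, \eqref{lin} holds for $l=j$ as well.

(ii) Define polynomials by $P_0=1$, $\bar P_l=\sum_i\alpha_i^lP_i$ and $P_{l+1}=(1-t)\bar P_l$. They equal $1$ at $t=0$, their coefficients are $O(1)$, and $\be^l=P_l(A)\be^0+O(d^2)$ by \eqref{lin}. By \eqref{lead}, $P_l$ has degree $l$ and its leading coefficient has modulus at least $(\nu/4)^l$. The coefficients of $p_j$ are $O(1)$ because its zeros lie in $[\nu,1]$. Hence $p_j=\sum_{l\le j}\beta_lP_l$ with $\beta_l=O(1)$ and $\sum_l\beta_l=1$. The optimality of $\bal^j$ gives
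\[
\|\bar\br^j\|\le\Big\|\sum_l\beta_l\br^l\Big\|\le\|Ap_j(A)\be^0\|+O(d^2).
\]
By \eqref{lin}, $\|A\bar P_j(A)\be^0\|$ obeys the same bound. Since $p_j$ solves a least-squares problem for which $\bar P_j$ is feasible,
\[
\|A(\bar P_j-p_j)(A)\be^0\|^2=\|A\bar P_j(A)\be^0\|^2-\|Ap_j(A)\be^0\|^2=O(d^3).
\]
As $\|A^{-1}\|\le1/\nu$, we get $\bar\be^j=p_j(A)\be^0+O(d^{3/2})$, and \eqref{lin} completes the proof of (ii).

(iii) Here $\bar\br^j=O(d^{3/2})$, so \eqref{lin} gives $\bar\be^j=O(d^{3/2})$ and $\be^{j+1}=O(d^{3/2})$.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{T1}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $m\ge1$, and let $\hat\gamma\in(\gamma,1)$. If $\bx^0$ is sufficiently close to $\bx^*$, then for every $\beps^0\in\R^n_{++}$ and $\mu\in(0,1)$ the iterates of Algorithm~\ref{alg1} have the following properties.
\begin{enumerate}[\rm(i)]
\item All weight vectors are unique and have $\ell_1$ norm at most $2(5/\nu)^m$, and
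\begin{equation}\label{one}
\|\bx^k-\bx^*\|\le\hat\gamma^{\,k}\,|\bx^0-\bx^*|_*\qquad(k\ge0).
\end{equation}
This remains true if cycles are interrupted by an arbitrary rule.
\item With $q_m$ as in \eqref{q},
\begin{equation}\label{rate}
\limsup_{k\to\infty}\|\bx^k-\bx^*\|^{1/k}\le\rho_m:=(\gamma^2q_m)^{1/(m+2)}<\gamma .
\end{equation}
\item If $m\ge|\cS|$, there are $C,c>0$ such that
\[
\|\bx^k-\bx^*\|\le C\exp\big(-c\,(3/2)^{k/(|\cS|+2)}\big).
\]
\item If $\cS=\cI$, the upper bound in \eqref{rate} also holds with $1/T_m\big(\frac{1+\nu}{1-\nu}\big)$ in place of $q_m$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Consider a cycle that starts at $\bz$, with $d=\|\bz-\bx^*\|$ small. Lemma~\ref{L1}(ii) gives $\|\be^0\|\le\gamma|\bz-\bx^*|_*+O(d^2)$. Lemmas~\ref{L2} and \ref{L3} give $\|\be^j\|\le\gamma^j\|\be^0\|+O(d^{3/2})$ for every point of the cycle. Since $j\le m+1$ and $d\le|\bz-\bx^*|_*$, there is $d_0>0$ such that
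\begin{equation}\label{cyc}
\|\by^j-\bx^*\|\le\hat\gamma^{\,j+1}|\bz-\bx^*|_*\qquad\text{whenever }|\bz-\bx^*|_*\le d_0 .
\end{equation}
Every $\by^j$ vanishes outside $\cS$, so $|\by^j-\bx^*|_*=\|\by^j-\bx^*\|$. Thus \eqref{cyc} applies again to the next cycle, at whichever $\by^j$ it starts and whichever pattern it selects. Induction gives \eqref{one}, and Lemma~\ref{L3}(i) gives the claim about the weights.

(ii) From the second cycle on, $|\bz-\bx^*|_*=d$. Let $\bz^+$ be the last point of the cycle. If the cycle is full, then
\[
\|\bz^+-\bx^*\|\le\gamma q_m\|\be^0\|+O(d^{3/2})\le\big(\gamma^2q_m+O(\sqrt d)\big)d .
\]
If it ends through line~\ref{exit}, the last bound follows from Lemma~\ref{L3}(iii). A cycle has at most $m+2$ points, each within distance $d$ of $\bx^*$, and $d\to0$ by (i). This proves the first inequality in \eqref{rate}. The second holds because $q_m<\gamma^m$.

(iii) We have $\dim V_\sigma\le|\cS|$, so $p_j(A)\be^0=\bm0$ for $j=|\cS|$. If this step is reached, Lemma~\ref{L3}(ii) gives $\|\bar\br^j\|=O(d^2)\le\chi(\bz)^{3/2}$. Every cycle therefore has at most $|\cS|+2$ points and satisfies $\|\bz^+-\bx^*\|\le C_1d^{3/2}$ for some constant $C_1$. Equivalently, $C_1^2\|\bz^+-\bx^*\|\le(C_1^2d)^{3/2}$. Iterating from $C_1^2d\le1/2$ proves the claim.

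(iv) There is now only one admissible pattern, so $A=B/L$ in every cycle. From the second cycle on, $H(\bz,\beps)=H_\sigma(\bz,\beps)$ and $\be^0=(I-A)(\bz-\bx^*)+O(d^2)$. Lemma~\ref{L3} and \eqref{cheb} give
\[
\|A(\bz^+-\bx^*)\|\le\frac{\gamma^2}{T_m\big(\frac{1+\nu}{1-\nu}\big)}\|A(\bz-\bx^*)\|+O(d^{3/2}),
\]
and we argue as in (ii) with the norm $\|A\cdot\|$.
\end{proof}

By Lemma~\ref{L1}(iv) and line~\ref{first}, the residual $\chi(\bx^k)$ and the smoothing vector tend to zero at least at the same rates. The second term of \eqref{q} gives
\[
\frac1{\ln(1/\rho_m)}\le6\Big(\frac{1+3\ln(1/\nu)}{m\nu}+\frac1{\sqrt\nu}\Big),
\]
which bounds the asymptotic number of gradients needed to divide the error by $e$. For small $\nu$, the corresponding number supplied by \cite[Theorem~1]{Li} is at least of order $1/\nu$, whatever the depth. Part (iv) is the Krylov rate familiar from smooth restarted methods \cite{WBLY}, and is included for comparison. The new content lies in (i)--(iii), where the sign pattern may change in every cycle.

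\section{Globally convergent restarted AAIRL1}

Far from a solution an Anderson step can increase the objective, and some guard is needed \cite{MJ,QLD}. A monotone test is not suited to our local analysis, because a cycle can approach a degenerate solution while it increases $F$: its last point may have a small coordinate of the wrong sign. We therefore allow a summable increase, as in the line search of Li and Fukushima \cite{LF}.

\begin{algorithm}[ht]
\caption{Guarded restarted AAIRL1}\label{alg2}
\begin{algorithmic}[1]
\Require The input of Algorithm~\ref{alg1}, and $\beta>0$. Set $\bz^0=\bx^0$.
\For{$i=0,1,\dots$, as long as $\chi(\bz^i)>0$,}
\State Run lines~\ref{first}--\ref{last} of Algorithm~\ref{alg1} from $(\bz^i,\beps^i)$
\State Let $\beps^{i+1}$ be the new smoothing vector, $\bm w^i=\by^0$, and $\hat\bz^i$ the last point computed
\If{$F(\hat\bz^i,\beps^{i+1})\le F(\bm w^i,\beps^{i+1})+\beta/(i+1)^2$}
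\State $\bz^{i+1}=\hat\bz^i$
\Else
\State $\bz^{i+1}=\bm w^i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence of the guarded algorithm}

If Algorithm~\ref{alg2} stops, it stops at a stationary point. We consider the other case.

\begin{Theorem}\label{T2}
Let Assumption~\ref{A1} hold, and let $\{\bx:F(\bx)\le F(\bx^0,\beps^0)+2\beta\}$ be bounded. Then $\{\bz^i\}$ is bounded and all its cluster points are stationary. If a cluster point $\bx^*$ satisfies Assumption~\ref{A2}, then $\bz^i\to\bx^*$, only finitely many cycles are rejected, and the rates in Theorem~\ref{T1}{\rm(ii)--(iv)} hold.
\end{Theorem}

\begin{proof}
The function $F(\bx,\beps)$ is nondecreasing in $\beps$. In both branches of the test, \eqref{descent} therefore gives
\[
F(\bz^{i+1},\beps^{i+1})\le F(\bz^i,\beps^i)-\frac L2\|\bm w^i-\bz^i\|^2+\frac\beta{(i+1)^2}.
\]
Summing shows that $F(\bz^i)\le F(\bz^i,\beps^i)\le F(\bx^0,\beps^0)+2\beta$, so $\{\bz^i\}$ is bounded. Then $\{F(\bz^i)\}$ is bounded below, and the same sum shows that $\bm w^i-\bz^i\to\bm0$. We have $\bm w^i=H(\bz^i,\beps^{i+1})$ and $\beps^i\to\bm0$. By continuity of $H$, every cluster point is a zero of $\chi$.

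Let a cluster point $\bx^*$ satisfy Assumption~\ref{A2}, and fix $\hat\gamma\in(\gamma,1)$. Some $\bz^i$ satisfies $|\bz^i-\bx^*|_*\le d_0$, and \eqref{cyc} applies to both $\bm w^i$ and $\hat\bz^i$. By induction, whatever the outcomes of the tests, the points $\bz^i$, $\bm w^i$ and $\hat\bz^i$ are within $O(\hat\gamma^i)$ of $\bx^*$, and they eventually vanish outside $\cS$. On the subspace of such vectors, $F(\cdot,\beps)$ is Lipschitz near $\bx^*$ uniformly for small $\beps$, because $\phi'(|x_l^*|)<\infty$ for $l\in\cS$. Hence
\[
F(\hat\bz^i,\beps^{i+1})-F(\bm w^i,\beps^{i+1})=O(\hat\gamma^i),
\]
and the test is passed for all large $i$. From then on Algorithm~\ref{alg2} coincides with Algorithm~\ref{alg1}, and Theorem~\ref{T1} applies.
\end{proof}

\section{Examples}

The first example shows that bounded weights do not make the original AAIRL1 algorithm converge at a degenerate solution. It uses the freedom to choose among several minimizing weight vectors, a device that \cite{QLD} attributes to Lerman and Zhang.

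\begin{Proposition}\label{P1}
Let $n=1$, $f(x)=x^2-x$, $\phi(t)=\ln(1+t)$, $\lambda=1$ and $L=2$. The unique minimizer $x^*=0$ satisfies Assumptions~\ref{A1} and \ref{A2} with $\gamma=1/2$. For $m=2$, there are starting points arbitrarily close to $(x^*,0)$ from which AAIRL1 fails to converge, for a choice of minimizing weights that is bounded by an absolute constant.
\end{Proposition}

\begin{proof}
Here $\cI=\emptyset$, $\cS=\{1\}$, $B=1$, and
\[
H(x,\epsilon)=\frac{|x|+\epsilon}{2(1+|x|+\epsilon)} .
\]
Start from $x^0=-\delta$ and $\epsilon^0=\delta^2$ with $\delta>0$ small. The weights of the second step are $(\frac17,\frac67)+O(\delta)$, and
\[
(x^0,x^1,x^2)=\delta\big(-1,\tfrac12,\tfrac27\big)+O(\delta^2).
\]
For any smoothing parameters in $[0,\delta^2]$, the residuals at these three points are $\delta(\frac32,-\frac14,-\frac17)+O(\delta^2)$. Suppose that the memory at iteration $k\ge2$ consists of these points, in some order. Consider the equations
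\[
\sum_l\alpha_l=1,\qquad\delta^{-1}\sum_l\alpha_lr^l=0,\qquad\delta^{-1}\sum_l\alpha_lx^l=\delta^{-1}x^{k-2}.
\]
Up to the order of the columns and an error $O(\delta)$, their matrix is
\[
\begin{pmatrix}1&1&1\\ 3/2&-1/4&-1/7\\ -1&1/2&2/7\end{pmatrix},
\]
which has determinant $3/14$. The solution is therefore bounded uniformly in $k$ and $\delta$. It is a minimizer because its mixed residual is zero, and it gives $x^{k+1}=x^{k-2}$. By induction the iterates cycle through three distinct points.
\end{proof}

The second example shows that the logarithm in \eqref{q} cannot be removed from Lemma~\ref{L2}. It concerns a single cycle. We do not claim that $\rho_m$ is the exact asymptotic factor.

\begin{Proposition}\label{P2}
Let $\nu\le e^{-12}$ and $1\le m\le\nu^{-1/16}$. There are $A$ and $\be$ as in Lemma~\ref{L2} such that
\[
\frac{\|p_m(A)\be\|}{\|\be\|}\ge1-\nu\Big(35m+\frac{12m^2}{\ln(1/\nu)}\Big).
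\]
\end{Proposition}

\begin{proof}
Define $a$ by $\sqrt a=\min\{1/2,\ln(1/\nu)/(12m)\}$. Then $\sqrt a\ge1/(2m)$, so $a>\nu$ and $a^{-2}\le16\nu^{-1/4}$. Put $\zeta(t)=(1+a-2t)/(1-a)$ and $Q(t)=T_m(\zeta(t))/T_m(\zeta(0))$, and let $t_1,\dots,t_m\in[a,1]$ be the zeros of $Q$. From $T_m(\cosh s)=\cosh(ms)$ we obtain
\[
\sum_i\frac1{t_i}=-Q'(0)\le\frac m{\sqrt a},\qquad T_m(\zeta(0))\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^m\le e^{3m\sqrt a}\le\nu^{-1/4}.
\]
Take $A=\diag(\nu,t_1,\dots,t_m)$ and $\be=(1,\sqrt\nu,\dots,\sqrt\nu)^T$. Then $\|Ap_m(A)\be\|\le\|AQ(A)\be\|\le\nu$. Hence the polynomial $h=(p_m-Q)/t$, which has degree less than $m$, satisfies $|h(t_i)|\le\sqrt\nu/a^2$. By discrete orthogonality at the Chebyshev nodes, its coefficients in the basis $\{T_l\circ\zeta\}_{l<m}$ have modulus at most $2\sqrt\nu/a^2$. Thus $|h(\nu)|\le2m\sqrt\nu\,a^{-2}\nu^{-1/4}\le32m$, and
\[
\|p_m(A)\be\|\ge p_m(\nu)=Q(\nu)+\nu h(\nu)\ge1-\frac{m\nu}{\sqrt a}-32m\nu .
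\]
The claim follows from $\|\be\|^2=1+m\nu$ and $m/\sqrt a\le2m+12m^2/\ln(1/\nu)$.
\end{proof}

\end{document}
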